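# Last-Iterate Rates Beyond 1/N² for the Accelerated Golden Ratio Primal-Dual Algorithm on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang and Yang proposed an accelerated golden ratio primal-dual algorithm (GRPDA) for bilinear saddle point problems with one strongly convex component. They proved an ergodic $\mathcal O(N^{-2})$ rate for the function value residual and the constraint violation, and an $\mathcal O(N^{-1})$ rate for the primal distance. We show that, when a saddle point exists, the last iterate of the same algorithm is faster, with no restart and no change of parameters. The two rates become $\mathcal O(N^{-5})$ and $\mathcal O(N^{-4})$ if the component functions are piecewise linear-quadratic, or if the dual problem has quadratic growth and a unique solution. On the latter class these exponents are optimal for the algorithm in the worst case. Under dual quadratic growth alone we obtain $o(N^{-9/2})$ and $\mathcal O(N^{-4})$. The first rate is $\mathcal O(N^{-2-\delta})$ for some $\delta>0$ if the data are semialgebraic, and $o(N^{-2})$ with no further hypothesis. By contrast, the ergodic constraint violation has exact order $N^{-2}$ unless the initial dual point is optimal. The results are special cases of theorems for a family of stepsize rules.

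**Key words:** *bilinear saddle point problem, golden ratio, primal-dual algorithm, last iterate, growth condition, convergence rate*

**Mathematics Subject Classification:** *49M29, 65K10, 65Y20, 90C25*

## 1 Introduction

Let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed proper convex functions, let $f^*$ be the conjugate of $f$, and let $K\in\mathbb R^{p\times q}$. This paper concerns the problem
$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ \mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y).\tag{1.1}$$
The associated primal problem is to minimize $\mathcal P(x):=g(x)+f(Kx)$, and the dual problem is to maximize $\mathcal D(y):=\inf_x\mathcal L(x,y)$. The primal problem has the constrained form
$$\min_{x,w}\ \{\Phi(x,w):=g(x)+f(w)\ \text{ s.t. }\ Kx-w=0\}.\tag{1.2}$$
The following assumption is in force throughout. It follows from the hypotheses of [9, Theorem 3.7], which is the result we improve.

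**Assumption 1.1.** The function $g$ is $\gamma$-strongly convex with $\gamma>0$, and (1.1) has a saddle point.

If $f^*$ is strongly convex instead of $g$, the roles of $x$ and $y$ can be exchanged.

### 1.1 Notation

We write $\mathrm{Prox}_h$ for the proximal mapping of $h$, and $L>0$ for an upper bound on $\|K\|$. The unique primal solution is $\bar x$, the set of dual solutions is $\mathcal Y^*$, and the optimal value is $\Phi^*$. For iterates $(x_N,w_N,y_N)$, we measure optimality by $\|x_N-\bar x\|$ and by
$$\mathrm{Res}_N:=|\Phi(x_N,w_N)-\Phi^*|+\|Kx_N-w_N\|,\qquad \Gamma(y_N):=\Phi^*-\mathcal D(y_N).$$
We say that the dual problem has *growth of order* $\nu\ge2$ if, for some $M>0$,
$$\operatorname{dist}(y,\mathcal Y^*)^\nu\le M\,\Gamma(y)\tag{1.3}$$
on a ball containing the dual iterates, which will be shown to be bounded. The case $\nu=2$ is *quadratic growth*. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

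### 1.2 Related algorithms

The algorithm of Chambolle and Pock [6] is full-splitting: it uses only proximal mappings and products with $K$ and $K^\top$. GRPDA, due to Chang and Yang [7], replaces its extrapolation step by the convex combination of Malitsky [14]. The range of the combination parameter was enlarged in [8], and a linesearch was added in [10].

For the accelerated GRPDA of [9], Theorem 3.7 there gives $\|x_N-\bar x\|=\mathcal O(N^{-1})$, and a residual of order $\mathcal O(N^{-2})$ at weighted averages of the iterates. Soe and Vetrivel [19] obtained the same orders with adaptive stepsizes and an additional smooth term, and they proved convergence of the dual iterates. To our knowledge, these are the best rates available for an accelerated GRPDA under Assumption 1.1.

Non-ergodic $\mathcal O(N^{-2})$ rates are known for other splitting schemes, which build an averaging or momentum step into the iteration [18, 21]. A refinement along a subsequence is also given in [21]. For smooth linearly constrained problems, $o(N^{-2})$ rates were proved in [11] for accelerated augmented Lagrangian methods.

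In unconstrained minimization, the rate $N^{-2\nu/(\nu-2)}$ under growth of order $\nu>2$ is attained by restarting [17], and by suitably damped inertial methods under an additional flatness condition [1, 3]. On PLQ problems, or under error bounds, some constant-step or restarted primal-dual methods converge linearly [4, 12]. Our polynomial rates do not compete with those linear rates. They determine what a single accelerated stepsize rule, fixed in advance, achieves across these problem classes.

### 1.3 Motivation and contributions

The averages $(\widetilde x_N,\widetilde w_N)$ in [9] are weighted by the dual stepsizes $\sigma_n$. The dual update therefore gives
$$K\widetilde x_N-\widetilde w_N=\frac{y_N-y_0}{\sigma_1+\dots+\sigma_N}.\tag{1.4}$$
The denominator has order $N^2$, and $y_N$ converges to a dual solution. Unless $y_0\in\mathcal Y^*$, the ergodic rate thus cannot be improved, however regular the problem is. This leads us to the last iterate.

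For the algorithm of [9], under Assumption 1.1, we prove the following rates.

| Additional hypothesis | $\mathrm{Res}_N$ | $\Vert x_N-\bar x\Vert$ | $\Gamma(y_N)$ |
|---|---|---|---|
| $f,g$ PLQ, or quadratic growth with a unique dual solution | $\mathcal O(N^{-5})$ | $\mathcal O(N^{-4})$ | $\mathcal O(N^{-8})$ |
| quadratic growth | $o(N^{-9/2})$ | $\mathcal O(N^{-4})$ | $o(N^{-7})$ |
| $f,g$ semialgebraic (for some $\delta>0$) | $\mathcal O(N^{-2-\delta})$ | $\mathcal O(N^{-1-\delta})$ | $\mathcal O(N^{-2-2\delta})$ |
| none | $o(N^{-2})$ | $o(N^{-1})$ | $o(N^{-2})$ |

More generally, we treat a family of stepsize rules with a parameter $a>1$, in which the rule of [9] has $a=4$.

- In the first row of the table, the exponents for general $a$ are $a+1$, $a$ and $2a$. The PLQ case needs neither dual uniqueness nor strict complementarity. Under quadratic growth with a unique dual solution, all three exponents are optimal for the algorithm in the worst case.
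- Under growth of order $\nu>2$, and for $a>1+2\nu/(\nu-2)$, we obtain $\Gamma(y_N)=\mathcal O(N^{-2\nu/(\nu-2)})$. This exponent is also attained. Weaker rates are given for smaller $a$.
- The last two rows of the table hold for every $a>3$.

Several tools are borrowed. Combining subgradient inequalities at several past iterates is the idea behind the Zames–Falb constraints used in [13]. Weighted energies with a position–velocity cross term come from the study of inertial methods [3, 20]. The passage from a summable energy to a little-$o$ rate follows [2].

### 1.4 Organization

Section 2 collects three preliminary lemmas. Section 3 states the algorithm and develops the estimates that hold for all problems. Section 4 proves the faster rates, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Under Assumption 1.1, the saddle points of (1.1) form the set $\{\bar x\}\times\mathcal Y^*$. The set $\mathcal Y^*$ is closed and convex, and $\bar y\in\mathcal Y^*$ if and only if
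$$-K^\top\bar y\in\partial g(\bar x)\quad\text{and}\quad \bar y\in\partial f(K\bar x).\tag{2.1}$$
The first lemma follows by expanding both sides.

**Lemma 2.1.** *Let $h$ be convex and $\xi_j\in\partial h(x_j)$ for $j=0,1$. The functions $B_j(z):=h(z)-h(x_j)-\langle\xi_j,z-x_j\rangle$ are convex and nonnegative, and for $z\in\operatorname{dom}h$,*
$$\langle\xi_1-\xi_0,x_1-x_0\rangle=B_1(x_0)+B_0(x_1),\qquad \langle\xi_1-\xi_0,x_0-z\rangle=B_1(z)-B_0(z)-B_1(x_0).$$

The second is Chung's classical lemma. It follows by induction from $(1+1/n)^{-b'}\ge1-b'/n$.

**Lemma 2.2.** *Let $0<b'<b$ and $G_n\ge0$. If $G_{n+1}\le(1-b/n)G_n+Cn^{-1-b'}$ for all large $n$, then $G_n=\mathcal O(n^{-b'})$.*

A set-valued map is *polyhedral* if its graph is a finite union of polyhedra. The subdifferential of a convex PLQ function is polyhedral [16, Proposition 12.30].

**Lemma 2.3.**

(i) (Robinson [15]) *If $\mathcal K$ is polyhedral and $\mathcal K^{-1}(0)\ne\emptyset$, then there is $C>0$ such that $\operatorname{dist}(z,\mathcal K^{-1}(0))\le C\|b\|$ whenever $b\in\mathcal K(z)$ and $\|b\|$ is small enough.*

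(ii) *Let $h$ be convex and PLQ, and let $\hat\xi\in\partial h(\hat x)$. If $\xi\in\partial h(x)$ and $(x,\xi)$ is close enough to $(\hat x,\hat\xi)$, then $\langle x-\hat x,\hat\xi-\xi'\rangle\ge0$ for all $\xi'\in\partial h(\hat x)$.*

*Proof of (ii).* The finitely many polyhedra forming the graph of $\partial h$ are closed. Hence, for $(x,\xi)$ near $(\hat x,\hat\xi)$, a polyhedron that contains $(x,\xi)$ also contains $(\hat x,\hat\xi)$, and so it contains the segment between them. Monotonicity gives $t\langle x-\hat x,\hat\xi+t(\xi-\hat\xi)-\xi'\rangle\ge0$ for $t\in(0,1]$. Divide by $t$ and let $t\to0$. □

## 3 The accelerated GRPDA and its analysis

### 3.1 Accelerated GRPDA

**Algorithm 3.1.**

**Step 0.** Choose $\psi\in(1,3)$ and set $\alpha=1/\psi$, $\beta=1-\alpha$. Choose $a>1$ and $\theta>0$ with $\theta L^2<4\psi/(1+\psi)$, and positive stepsizes satisfying
$$\frac1{\tau_{n+1}}-\frac1{\tau_n}=\frac{\beta\gamma}{a}+\mathcal O(n^{-1/2}),\qquad \sigma_{n+1}-\sigma_n=\frac{\theta\beta\gamma}{a}+\mathcal O(n^{-1/2}).\tag{3.1}$$
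Choose $x_0\in\mathbb R^q$ and $y_0\in\mathbb R^p$. Set $z_0=x_0$ and $n=1$.

**Step 1.** Compute
$$\begin{aligned}z_n&=\beta x_{n-1}+\alpha z_{n-1},& x_n&=\mathrm{Prox}_{\tau_ng}(z_n-\tau_nK^\top y_{n-1}),\\ w_n&=\mathrm{Prox}_{f/\sigma_n}(y_{n-1}/\sigma_n+Kx_n),& y_n&=y_{n-1}+\sigma_n(Kx_n-w_n).\end{aligned}\tag{3.2}$$

**Step 2.** Increase $n$ by one and repeat Step 1.

The simplest admissible rule is $\tau_n=a/(\beta\gamma n)$, $\sigma_n=\theta/\tau_n$.

The rule of [9, Algorithm 3.1] is also admissible. It takes $\psi\in(1,(1+\sqrt5)/2]$ and $\mu\in(0,1)$. In our indexing it reads
$$\sigma_n=\frac{(1-\mu)(\psi-1)\gamma}{2L^2}\,k_n,\qquad \frac1{\tau_n}=\frac{\sigma_nL^2-(1-\mu)\gamma}{(1-\mu)\psi}\quad(n\text{ large}),$$
where $k_1=1$ and $k_{n+1}=(1+\sqrt{1+4k_n^2})/2$. Since $k_{n+1}-k_n=\frac12+\mathcal O(1/n)$, it satisfies (3.1) with $a=4$ and $\theta L^2=(1-\mu)\psi<4\psi/(1+\psi)$.

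By the *parameters* we mean $\psi$, $\gamma$, $L$ and the two stepsize sequences. In this section, the positive constants $C$ and $\delta$ may change from line to line. These constants, the constants in $\mathcal O(\cdot)$, and the meaning of "$n$ large" depend only on the parameters and on any auxiliary numbers that have been fixed.

Put $\theta_n=\tau_n\sigma_n$, $\Lambda_n=\sum_{j=1}^n\sigma_j$, $t_n=\tau_n/\tau_{n+1}-1$ and $\tilde t_n=\sigma_{n+1}/\sigma_n-1$. By (3.1),
$$\frac{\theta_n}\theta,\quad \frac{\beta\gamma n\tau_n}a,\quad nt_n,\quad n\tilde t_n,\quad \frac{2\Lambda_n\tau_{n+1}}{\theta n}\quad\text{all equal }1+\mathcal O(n^{-1/2}).\tag{3.3}$$
In particular, $\theta_{n+1}-\theta_n=\mathcal O(n^{-3/2})$.

We now introduce the auxiliary sequences of the analysis. Let
$$u_n=\frac{x_n-z_n}{\tau_n},\qquad e_n=y_n-y_{n-1},\qquad v_n=Kx_n-w_n=\frac{e_n}{\sigma_n},\qquad \xi_n=-u_n-K^\top y_{n-1}.$$
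Then (3.2) gives
$$\xi_n\in\partial g(x_n),\qquad w_n\in\partial f^*(y_n),\qquad z_{n+1}=z_n+\beta\tau_nu_n.\tag{3.4}$$
Set $u_n'=u_{n+1}-u_n$, $e_n'=e_{n+1}-e_n$, and
$$X_n=\beta\|u_n\|^2,\qquad Y_n=\|e_n\|^2/\theta_n,\qquad r_n^2=X_n+Y_n,$$
$$s_n^2=\|u'_n\|^2+\|e'_n\|^2,\qquad \pi_n=r_ns_n+s_n^2+r_n^2/n.$$
In proofs we often omit the index $n$. Since $x_{n+1}-x_n=\tau_{n+1}u_{n+1}-\alpha\tau_nu_n$, we have
$$\begin{aligned}(x_{n+1}-x_n)/\tau_{n+1}&=\beta u+u'-\alpha tu,\\ \xi_{n+1}-\xi_n&=-(u'+K^\top e),\\ (w_{n+1}-w_n)/\tau_{n+1}&=K(\beta u+u'-\alpha tu)-(e'-\tilde te)/\theta_{n+1}.\end{aligned}\tag{3.5}$$

Let $B_n$ be the function of Lemma 2.1 for the convex function $g-\frac\gamma2\|\cdot\|^2$ at $x_n$, with subgradient $\tilde\xi_n=\xi_n-\gamma x_n$. Let $B_n^*$ be the corresponding function for $f^*$ at $y_n$, with subgradient $w_n$. Because $z_n$ need not lie in $\operatorname{dom}g$, we use instead
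$$\hat z_1=x_1,\qquad \hat z_{n+1}=\beta x_n+\alpha\hat z_n.$$
These points lie in $\operatorname{dom}g$ and satisfy $z_n-\hat z_n=\alpha^{n-1}(z_1-x_1)$. For $n\ge2$, put $A_n=B_n(\hat z_n)$ and $S_n=B_n^*(y_{n-1})$.

Define the constants
$$\chi=\frac{1+\alpha}2=1-\frac\beta2,\qquad \kappa=\beta\chi,\qquad c_0=\min\Big\{\frac{1-\kappa-\beta\kappa}\beta,\ \frac{\beta\kappa}\alpha\Big\}.$$
Since $\beta<2/3$, we have $\kappa(1+\beta+\beta^2)<\frac49\cdot\frac{19}9<1$. Together with Step 0, this yields
$$c_0>\beta\kappa,\qquad \alpha>\beta/2,\qquad \chi>\beta,\qquad \theta L^2<2/\chi.\tag{3.6}$$
Our basic energy is
$$E_n=\tfrac12r_n^2-\kappa\langle Ku_n,e_n\rangle+T_n,\qquad T_n=\frac{c_0A_n+\alpha S_n}{\tau_n}+\alpha^n\|x_1-z_1\|^2.\tag{3.7}$$
Finally, let $F_n=s_n^2+T_n$ and $\varepsilon_n=n^{-1/2}F_n+n^{-3/2}r_n^2$. Young's inequality gives $\pi_n=\mathcal O(n\varepsilon_n)$.

### 3.2 Convergence results

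We first show that the cross term in $E_n$ is small when $u_n$ and $e_n$ vary slowly.

**Lemma 3.2.** *For $n$ large,*
$$|\langle Ku_n,e_n\rangle|\le C\pi_n,\qquad\text{and hence}\qquad E_n=\tfrac12r_n^2+\mathcal O(n\varepsilon_n).\tag{3.8}$$

*Proof.* Insert (3.5) into $\langle\xi_{n+1}-\xi_n,x_{n+1}-x_n\rangle\ge0$ to get $(\beta-\alpha t)\langle Ku,e\rangle\le C\pi$. Insert (3.5) into $\langle w_{n+1}-w_n,e+e'\rangle\ge0$ to get $(\beta-\alpha t)\langle Ku,e\rangle\ge-C\pi$. For $n$ large, $\beta-\alpha t\ge\beta/2$. □

**Lemma 3.3.** *For $n$ large,*
$$\delta(r_n^2+T_n)\le E_n\le C(r_n^2+T_n),\tag{3.9}$$
$$E_{n+1}-E_n\le\frac{Y_n-aX_n}n-\delta F_n+Cn^{-3/2}r_n^2.\tag{3.10}$$

*Proof.* We have $\kappa|\langle Ku,e\rangle|\le\kappa L\sqrt{\theta_n/\beta}\,r^2/2$. By (3.6), $\kappa^2L^2\theta/\beta<2\beta\chi=1-\alpha^2<1$. This proves (3.9).

For (3.10), put $h_n=(1-\kappa)(x_{n+1}-x_n)+\beta\kappa(x_n-\hat z_n)$ and consider
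$$I_n=\tau_{n+1}^{-1}\big(\langle\tilde\xi_{n+1}-\tilde\xi_n,h_n\rangle+\langle w_{n+1}-w_n,e+\chi e'\rangle\big).$$
We bound $I_n$ from below by convexity, and then evaluate it using (3.5).

By Lemma 2.1,
$$\begin{aligned}\langle\tilde\xi_{n+1}-\tilde\xi_n,h_n\rangle&\ge(1-\kappa-\beta\kappa)B_{n+1}(x_n)+\beta\kappa B_{n+1}(\hat z_n)-\beta\kappa A_n\\&\ge c_0A_{n+1}-\beta\kappa A_n.\end{aligned}$$
The last step uses $A_{n+1}\le\beta B_{n+1}(x_n)+\alpha B_{n+1}(\hat z_n)$, which holds by convexity of $B_{n+1}$. Lemma 2.1 also gives
$$\langle w_{n+1}-w_n,e_{n+1}\rangle\ge S_{n+1},\qquad \langle w_{n+1}-w_n,e_n\rangle\ge-S_n-S_{n+1}.$$
Since $e+\chi e'=\chi e_{n+1}+\frac\beta2e_n$, it follows that
$$\langle w_{n+1}-w_n,e+\chi e'\rangle\ge\alpha S_{n+1}-\tfrac\beta2S_n.$$
By (3.6), $\omega:=\max\{\beta\kappa/c_0,\beta/(2\alpha)\}<1$. Therefore, for $n$ large,
$$I_n\ge T_{n+1}-\max\{\alpha,\omega(1+t)\}T_n\ge T_{n+1}-(1-\delta)T_n.\tag{3.11}$$

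Next, (3.5) and $x_n-\hat z_n=\tau_nu+\alpha^{n-1}(z_1-x_1)$ give
$$h_n/\tau_{n+1}=\beta u+(1-\kappa)u'+(\kappa-\alpha)tu+\rho_n,$$
where $\|\rho_n\|\le Cn\alpha^{n/2}\sqrt{T_n}\le C\sqrt{T_n}/n$. We substitute this, (3.5), and $\tilde\xi_{n+1}-\tilde\xi_n=\xi_{n+1}-\xi_n-\gamma(x_{n+1}-x_n)$ into $-I_n$. The terms involving $\gamma$, $\tilde t$, $t$ or $\rho_n$ contribute as follows.

- The term with $\gamma$ equals $\gamma\tau_{n+1}\beta^2\|u\|^2+\mathcal O(\varepsilon_n)=aX/n+\mathcal O(\varepsilon_n)$.
- The term with $\tilde t$ equals $-\tilde t\langle e+\chi e',e\rangle/\theta_{n+1}=-Y/n+\mathcal O(\varepsilon_n)$.
- The remaining terms with $t$ are $\mathcal O(\pi/n)=\mathcal O(\varepsilon_n)$, by Lemma 3.2.
- The remaining term with $\rho_n$ is $\mathcal O((r+s)\sqrt T/n)=\mathcal O(\varepsilon_n)$.

Thus $-I_n=H+(aX-Y)/n+\mathcal O(\varepsilon_n)$, where
$$\begin{aligned}H&=\langle u'+K^\top e,\ \beta u+(1-\kappa)u'\rangle+\langle e+\chi e',\ e'/\theta_{n+1}-K(\beta u+u')\rangle\\&=\beta\langle u,u'\rangle+(1-\kappa)\|u'\|^2+\frac{\langle e,e'\rangle+\chi\|e'\|^2}{\theta_{n+1}}-\kappa\langle Ku',e\rangle-\kappa\langle Ku,e'\rangle-\chi\langle Ku',e'\rangle.\end{aligned}$$
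Let $Q_n=E_n-T_n$. Using $1-\kappa-\frac\beta2=\chi-\kappa=\alpha\chi$ and $\chi-\frac12=\frac\alpha2$, we obtain
$$H=Q_{n+1}-Q_n+\alpha\Big(\chi\|u'\|^2+\frac{\|e'\|^2}{2\theta_{n+1}}-\chi\langle Ku',e'\rangle\Big)+\frac{\|e\|^2}2\Big(\frac1{\theta_n}-\frac1{\theta_{n+1}}\Big).$$
The last term is $\mathcal O(n^{-3/2}r^2)$. Because $\theta L^2<2/\chi$, the quadratic form in $(u',e')$ is at least $\delta s^2$ for $n$ large. Combining this with (3.11), and absorbing $\mathcal O(n^{-1/2}F)$ into $\delta F$, gives (3.10). □

In particular, $E_{n+1}\le(1+C/n)E_n$ for $n$ large. Hence $E_N\le CE_n$ for $N/2\le n\le N$, and so
$$E_N\le\frac CN\sum_{N/2\le n\le N}E_n\qquad(N\text{ large}).\tag{3.12}$$

We next relate $E_n$ to the optimality measures. Define
$$\ell_n=\mathcal L(x_n,y_n)-\Phi^*,\qquad Z_n=\frac{\sigma_n}{2\beta\tau_n}\|z_n-\bar x\|^2,\qquad d_n=\operatorname{dist}(y_{n-1},\mathcal Y^*).$$
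By (3.3),
$$\|x_n-\bar x\|\le\|z_n-\bar x\|+\tau_n\|u_n\|\le C(\sqrt{Z_n}+r_n)/n.\tag{3.13}$$

**Lemma 3.4.** *Let $\bar y\in\mathcal Y^*$ and $m_n=\|y_{n-1}-\bar y\|$. For $n$ large,*
$$\tfrac\gamma2\|x_n-\bar x\|^2+\langle v_n,y_n-\bar y\rangle\le\ell_n\le\langle v_n,e_n\rangle+S_n-\langle u_n,x_n-\bar x\rangle-\tfrac\gamma2\|x_n-\bar x\|^2,\tag{3.14}$$
$$-\ell_n\le\frac Cnr_n(r_n+m_n),\qquad |\ell_n|\le\frac Cn\sqrt{E_n(E_n+Z_n+m_n^2)},\tag{3.15}$$
$$\|x_n-\bar x\|^2+\Gamma(y_{n-1})\le C(E_n+d_n^2/n^2),\tag{3.16}$$
$$\ell_{n+1}-\ell_n\ge\tau_{n+1}(Y_n-X_n-C\pi_n).\tag{3.17}$$

*Proof.* The vector $v_n$ is a supergradient of $\mathcal L(x_n,\cdot)$ at $y_n$, and $\mathcal L(x_n,\bar y)\ge\Phi^*+\frac\gamma2\|x_n-\bar x\|^2$. This gives the left inequality of (3.14).

The definition of $S_n$ gives $\mathcal L(x_n,y_n)=\mathcal L(x_n,y_{n-1})+\langle v_n,e_n\rangle+S_n$. By (3.4), for every $x$,
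$$\mathcal L(x,y_{n-1})\ge\mathcal L(x_n,y_{n-1})-\langle u_n,x-x_n\rangle+\tfrac\gamma2\|x-x_n\|^2.$$
Taking $x=\bar x$ and using $\mathcal L(\bar x,y_{n-1})\le\Phi^*$ gives the right inequality of (3.14). Minimizing over $x$ instead gives
$$\ell_n\le\langle v_n,e_n\rangle+S_n+\frac{\|u_n\|^2}{2\gamma}-\Gamma(y_{n-1})\le CE_n-\Gamma(y_{n-1}).$$
Combine this with the left inequality of (3.14), choosing for $\bar y$ the projection of $y_{n-1}$ onto $\mathcal Y^*$. Since $\|v_n\|\le Cr_n/n$, we obtain (3.16). The bounds (3.15) follow from (3.14), (3.13) and $S_n\le CT_n/n$.

Finally, pass from $(x_n,y_n)$ to $(x_{n+1},y_{n+1})$ through $(x_{n+1},y_n)$. Convexity in $x$ and concavity in $y$ give
$$\ell_{n+1}-\ell_n\ge\langle K^\top e-u,x_{n+1}-x_n\rangle+\|e+e'\|^2/\sigma_{n+1}.$$
Now (3.17) follows from (3.5) and (3.8). □

The next two lemmas provide Lyapunov functions. The first controls distances to the solution set.

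**Lemma 3.5.** *There is $c_1>0$, depending only on the parameters, such that*
$$U_n(\bar y):=Z_n+\tfrac12\|y_{n-1}-\bar y\|^2-\sigma_n\ell_n+c_1E_n$$
*satisfies, for $n$ large and all $\bar y\in\mathcal Y^*$,*
$$\tfrac14(Z_n+m_n^2+E_n)\le U_n(\bar y)\le Z_n+C\big(m_n^2+E_n+\sqrt{E_nZ_n}\big),\tag{3.18}$$
$$U_{n+1}(\bar y)\le(1+Cn^{-3/2})U_n(\bar y)-\frac{2(a-1)}nZ_n-\delta E_n.\tag{3.19}$$
*Moreover, $U_n:=\min_{\bar y\in\mathcal Y^*}U_n(\bar y)$ satisfies*
$$U_{n+1}\le\Big(1-\frac{2(a-1)}n+Cn^{-3/2}\Big)U_n-\delta E_n+\frac Cnd_n^2.\tag{3.20}$$

*Proof.* By (3.15), $\sigma_n|\ell_n|\le\frac14(E+Z+m^2)+CE$. This gives the lower bound in (3.18) for all sufficiently large $c_1$. The upper bound also follows from (3.15).

Let $\widetilde Z=\frac{\sigma_n}{2\beta\tau_n}\|z_{n+1}-\bar x\|^2$. By (3.4),
$$\sigma_n\langle u,x_n-\bar x\rangle=\widetilde Z-Z_n+\chi\theta_n\|u\|^2,\qquad \sigma_n\langle v_n,y_n-\bar y\rangle=\tfrac12\big(m_{n+1}^2-m_n^2+\|e\|^2\big).$$
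Comparing the outer members of (3.14) therefore yields
$$\widetilde Z-Z_n+\tfrac12(m_{n+1}^2-m_n^2)+\gamma\sigma_n\|x_n-\bar x\|^2\le\theta_n\Big(\frac Y2-\frac\chi\beta X\Big)+CT.$$
Put $\varepsilon'_n=n^{-3/2}(Z_n+m_n^2)+n^{-1/2}r_n^2$. We have $Z_{n+1}=(1+t)(1+\tilde t)\widetilde Z$ and $\widetilde Z=Z_n+\mathcal O(r\sqrt{Z_n}+r^2)$. With (3.3) and $x_n=z_n+\tau_nu$, this gives
$$Z_{n+1}-\widetilde Z=\frac2nZ_n+\mathcal O(\varepsilon_n'),\qquad \gamma\sigma_n\|x_n-\bar x\|^2=\frac{2a}nZ_n+\mathcal O(\varepsilon'_n).$$
Furthermore, by (3.17) and the first bound in (3.15),
$$\sigma_n\ell_n-\sigma_{n+1}\ell_{n+1}=-\sigma_{n+1}(\ell_{n+1}-\ell_n)-(\sigma_{n+1}-\sigma_n)\ell_n\le\theta(X-Y)+C\pi+C\varepsilon_n'.$$
Adding these relations, we see that the increment of $U_n(\bar y)-c_1E_n$ is at most
$$-\frac{2(a-1)}nZ_n-\theta\Big(\frac Y2+\Big(\frac\chi\beta-1\Big)X\Big)+C(T+\pi+\varepsilon_n').$$
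Since $\chi>\beta$, Young's inequality bounds this, for $n$ large, by
$$-\frac{2(a-1)}nZ_n-\delta r^2+CF+Cn^{-3/2}(Z_n+m_n^2).$$
By (3.10), $E_{n+1}-E_n\le Cr^2/n-\delta F$. Choosing first $c_1$ and then $n$ large proves (3.19), in view of (3.9) and (3.18).

The minimum defining $U_n$ is attained at the projection of $y_{n-1}$, for which $m_n=d_n$. For this $\bar y$, the upper bound in (3.18) gives
$$(U_n-Z_n)/n\le C\big(d_n^2/n+n^{-1/2}E_n+n^{-3/2}Z_n\big).$$
Inserting this into (3.19) proves (3.20). □

**Lemma 3.6.** *Suppose that $a>3$, fix $b\in(0,a-3)$, and let*
$$W_n=n^2E_n+\frac{a+1}\theta\Big(\frac12d_n^2-\Lambda_{n-1}\ell_n\Big).$$
*There is $c_2>0$ such that, for $n$ large,*
$$n^2E_n\le2W_n+c_2U_n,\qquad W_{n+1}\le W_n-bnE_n,\qquad W_{n+1}\le\Big(1-\frac bn\Big)W_n+\frac Cnd_n^2.\tag{3.21}$$

*Proof.* Let $\bar y$ be the projection of $y_{n-1}$ onto $\mathcal Y^*$. By (3.15) and (3.18),
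$$\tfrac{a+1}\theta\Lambda_{n-1}|\ell_n|\le Cn\sqrt{E_nU_n}\le\tfrac12n^2E_n+CU_n.$$
This proves the first inequality.

By (3.14), $\frac12(d_{n+1}^2-d_n^2)\le\langle e_n,y_n-\bar y\rangle\le\sigma_n\ell_n$. Hence, by (3.17) and (3.3), the increment of $\frac12d_n^2-\Lambda_{n-1}\ell_n$ is at most
$$-\Lambda_n(\ell_{n+1}-\ell_n)\le\frac{\theta n}2(X-Y)+\mathcal O(n^2\varepsilon_n).$$
By (3.10) and (3.8),
$$(n+1)^2E_{n+1}-n^2E_n\le n(Y-aX)+n(X+Y)-\delta n^2F+\mathcal O(n^2\varepsilon_n).$$
In the resulting bound on $W_{n+1}-W_n$, both $X$ and $Y$ have the coefficient $-n(a-3)/2$. Using (3.8) again, we obtain
$$W_{n+1}-W_n\le-(a-3)nE_n-\delta n^2F+\mathcal O(n^2\varepsilon_n)\le-(a-3-Cn^{-1/2})nE_n.$$
Choose $\eta>0$ with $b(1+\eta)<a-3$. Then $W_{n+1}\le W_n-b(1+\eta)nE_n$ for $n$ large, which gives the second inequality. The first bound in (3.15) and Young's inequality give $W_n\le(1+\eta)n^2E_n+Cd_n^2$, and the third inequality follows. □

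We can now state the result that requires no growth condition.

**Theorem 3.7.** *Let Assumption 1.1 hold, and let $\{(x_n,w_n,y_n)\}$ be generated by Algorithm 3.1. Fix $\bar y\in\mathcal Y^*$ and put $R=\|x_0-\bar x\|+\|y_0-\bar y\|$.*

(i) *The sequence converges to $(\bar x,K\bar x,y_\infty)$ for some $y_\infty\in\mathcal Y^*$.*

(ii) *If $a>3$, then*
$$\mathrm{Res}_N+\Gamma(y_N)+\|x_N-\bar x\|^2=o(N^{-2}).$$
*Moreover, the left-hand side is at most $CR(1+R+\|\bar y\|)/N^2$ for $N\ge n_0$, where $C$ and $n_0$ depend only on the parameters.*

*Proof.* Let $n_0$ be an index from which the preceding lemmas apply. Proximal mappings are nonexpansive, and by (2.1) the point $(z,x,w,y)=(\bar x,\bar x,K\bar x,\bar y)$ is fixed by (3.2). Hence the iterates with index at most $n_0$ lie within $CR$ of that point. By Lemma 2.1,
$$A_n\le\max_{1\le j\le n}\langle\tilde\xi_n-\tilde\xi_j,x_n-x_j\rangle,\qquad S_n\le\langle w_n-w_{n-1},e_n\rangle.$$
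It follows that $E_{n_0}$, $U_{n_0}(\bar y)$ and $|W_{n_0}|$ are at most $CR^2$.

By (3.19), $U_n(\bar y)$ converges, $U_n(\bar y)\le CR^2$ for $n\ge n_0$, and $\sum E_n<\infty$. In particular, $\{y_n\}$ is bounded. Then (3.16) gives $x_n\to\bar x$ and $\Gamma(y_n)\to0$, and also $w_n=Kx_n-v_n\to K\bar x$. Since $\Gamma$ is lower semicontinuous, every cluster point of $\{y_n\}$ lies in $\mathcal Y^*$.

If $y'$ and $y''$ are two cluster points, then $U_n(y')-U_n(y'')$ converges, and hence so does $\langle y_n,y'-y''\rangle$. Passing to the two subsequences gives $y'=y''$. This proves (i).

Since $w_n\in\partial f^*(y_n)$, Fenchel's equality gives $\Phi(x_n,w_n)-\Phi^*=\ell_n-\langle y_n,v_n\rangle$. Thus, by (3.15) and (3.18), for every $a>1$,
$$\mathrm{Res}_n\le C(1+R+\|\bar y\|)\frac{\sqrt{E_n}}n\qquad(n\ge n_0).\tag{3.22}$$
If $a>3$, the first two inequalities in (3.21) give $n^2E_n\le CR^2$ and $\sum nE_n<\infty$. By (3.12), $E_N=o(N^{-2})$. Since $d_n\le CR$ and $d_n\to0$, part (ii) follows from (3.16) and (3.22). □

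If $K\bar x$ lies in the interior of $\operatorname{dom}f$, then $f$ is Lipschitz near $K\bar x$, so that
$$\mathcal P(x_N)-\Phi^*=\mathcal O(\mathrm{Res}_N).\tag{3.23}$$
In that case, for $a>3$, the true gap $\mathcal P(x_N)-\mathcal D(y_N)$ is $o(N^{-2})$. No Lipschitz condition on $g^*$ is needed, in contrast with [9, Theorem 3.8].

## 4 Analysis of the accelerated GRPDA under growth conditions

This section contains the main results. Unless stated otherwise, constants may now also depend on the problem and on the initial point.

**Theorem 4.1.** *Let Assumption 1.1 hold, and let $\{(x_n,w_n,y_n)\}$ be generated by Algorithm 3.1 with any $a>1$.*

(i) *If the dual problem has quadratic growth, then*
$$\mathrm{Res}_N=o(N^{-a-1/2}),\qquad \|x_N-\bar x\|=\mathcal O(N^{-a}),\qquad \Gamma(y_N)=o(N^{1-2a}).$$

(ii) *If $f$ and $g$ are PLQ, or if the dual problem has quadratic growth and a unique solution, then*
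$$\mathrm{Res}_N=\mathcal O(N^{-a-1}),\qquad \|x_N-\bar x\|+\|y_N-y_\infty\|=\mathcal O(N^{-a}),\qquad \Gamma(y_N)=\mathcal O(N^{-2a}).$$
*In the second case of (ii), the constants and the index from which the bounds hold depend only on the parameters and on upper bounds for $M$, $R$ and $\|y_\infty\|$.*

*Proof.* (i) By (1.3) and (3.16), $d_n^2\le CM(E_n+d_n^2/n^2)$. Hence, for $n$ large,
$$d_n^2\le CE_n.\tag{4.1}$$
Then (3.20) becomes $U_{n+1}\le b_nU_n-\delta E_n$ with $b_n=1-2(a-1)/n+Cn^{-3/2}$. Starting from a sufficiently large index, the product of the $b_j$ over $j<n$ lies between two positive multiples of $n^{2-2a}$. Dividing by this product and summing gives
$$U_n=\mathcal O(n^{2-2a}),\qquad \sum n^{2a-2}E_n<\infty.$$
The first relation, (3.13) and (3.18) give the rate for $x_N$. The second relation and (3.12) give $E_N=o(N^{1-2a})$. The other two rates now follow from (3.22), (3.16) and (4.1).

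(ii) We first prove that, for $n$ large,
$$\|y_{n-1}-y_\infty\|^2\le CE_n.\tag{4.2}$$
In the second case this is (4.1). Suppose therefore that $f$ and $g$ are PLQ. The map
$$\mathcal K(x,y)=(\partial g(x)+K^\top y)\times(\partial f^*(y)-Kx)$$
is polyhedral, and its zero set is $\{\bar x\}\times\mathcal Y^*$. The vector $(K^\top e_n-u_n,-v_n)$ belongs to $\mathcal K(x_n,y_n)$, and its norm is at most $Cr_n$, which tends to zero. Lemma 2.3(i) gives $d_n\le d_{n+1}+\|e_n\|\le Cr_n$.

It remains to show that $d_n=\|y_{n-1}-y_\infty\|$ for $n$ large. We have
$$(x_n,\xi_n)\to(\bar x,-K^\top y_\infty),\qquad (w_n,y_n)\to(K\bar x,y_\infty).$$
Apply Lemma 2.3(ii) to $g$ and to $f$, using (2.1). For all large $j$ and all $\bar y\in\mathcal Y^*$,
$$\langle K(x_j-\bar x),\bar y-y_\infty\rangle\ge0,\qquad \langle K\bar x-w_j,\bar y-y_\infty\rangle\ge0.$$
Adding these inequalities and multiplying by $\sigma_j$ gives $\langle e_j,\bar y-y_\infty\rangle\ge0$. Summing over $j\ge n$, we obtain
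$$\langle y_{n-1}-y_\infty,\bar y-y_\infty\rangle\le0\qquad\text{for all }\bar y\in\mathcal Y^*.$$
Thus $y_\infty$ is the projection of $y_{n-1}$ onto $\mathcal Y^*$, and (4.2) follows.

We now use (4.2) to cancel the positive term $Y_n/n$ in (3.10). Define
$$J_n=\frac1n\langle y_{n-1}-y_\infty,e_n\rangle,\qquad V_n=E_n-\frac{a+1}\theta J_n.$$
By (4.2), $|J_n|\le CE_n/n$, so that $V_n=(1+\mathcal O(1/n))E_n$. Moreover,
$$J_{n+1}-J_n=\frac{\|e_n\|^2+\langle y_n-y_\infty,e_n'\rangle-J_n}{n+1}=\frac{\theta Y_n}n+\mathcal O(\varepsilon_n).$$
Here we used $\|y_n-y_\infty\|\le C\sqrt{E_n}$ and
$$\sqrt{E_n}\,s_n/n\le n^{-3/2}E_n+n^{-1/2}s_n^2=\mathcal O(\varepsilon_n).$$
Together with (3.10) and (3.8), this yields, for $n$ large,
$$\begin{aligned}V_{n+1}-V_n&\le-\frac anr_n^2-\delta F_n+\mathcal O(\varepsilon_n)=-\frac{2a}nE_n-\delta F_n+\mathcal O(\varepsilon_n)\\&\le-\Big(\frac{2a}n-Cn^{-3/2}\Big)V_n.\end{aligned}$$
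Hence $E_n=\mathcal O(n^{-2a})$, and the stated rates follow from (3.22), (3.16) and (4.2).

In the second case, the constant in (4.2) and the index $n_1\ge n_0$ from which this argument applies depend only on the parameters and $M$. Since $E_{n_1}\le CR^2$, the last assertion follows. □

We turn to flatter dual functions.

**Theorem 4.2.** *Let Assumption 1.1 hold, let $\{(x_n,w_n,y_n)\}$ be generated by Algorithm 3.1, and let the dual problem have growth of order $\nu>2$. Suppose that $\varrho>2$ satisfies one of the conditions*
$$\text{(a)}\ \ \varrho<a-1\ \text{ and }\ \varrho\le\frac{2\nu}{\nu-2},\qquad\qquad\text{(b)}\ \ \varrho<2a-1\ \text{ and }\ \varrho\le\frac\nu{\nu-2}.$$
*Then*
$$\mathrm{Res}_N=\mathcal O(N^{-1-\varrho/2}),\qquad \|x_N-\bar x\|^2+\Gamma(y_N)=\mathcal O(N^{-\varrho}),\qquad \|y_N-y_\infty\|=\mathcal O(N^{1-\varrho/2}).$$

*Proof.* By (1.3) and (3.16), $d_n^\nu\le C(E_n+d_n^2/n^2)$. Hence $d_n^2\le C(E_n^{2/\nu}+n^{-4/(\nu-2)})$. Young's inequality gives, with $C$ independent of $\lambda$,
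$$d_n^2\le\lambda E_n+C\lambda^{-2/(\nu-2)}\qquad(0<\lambda\le n^2).\tag{4.3}$$

In case (a) we have $a>3$. Choose $b\in(\varrho-2,a-3)$ and put $G_n=2W_n+c_2U_n$, so that $G_n\ge n^2E_n$. Since $b<2(a-1)$, (3.20) and (3.21) give
$$G_{n+1}\le(1-b/n)G_n+Cd_n^2/n.$$
Take $\lambda=\eta n^2$ in (4.3), with $\eta\in(0,1)$ so small that $b-C\eta>\varrho-2$. Then
$$G_{n+1}\le\Big(1-\frac{b-C\eta}n\Big)G_n+\mathcal O\big(n^{-1-4/(\nu-2)}\big).$$
As $\varrho-2\le4/(\nu-2)$, Lemma 2.2 gives $G_n=\mathcal O(n^{2-\varrho})$. Thus $E_n=\mathcal O(n^{-\varrho})$.

In case (b), choose $b\in(\varrho-1,2a-2)$ and take $\lambda=\eta n$ in (4.3), with $\eta$ small. Since $\varrho-1\le2/(\nu-2)$, (3.20) becomes
$$U_{n+1}\le(1-b/n)U_n-\delta E_n+Cn^{-\varrho}.$$
Lemma 2.2 gives $U_n=\mathcal O(n^{1-\varrho})$. Summing the same inequality over $N/2\le n\le N$ and using (3.12), we again obtain $E_N=\mathcal O(N^{-\varrho})$.

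In both cases, $\|y_N-y_\infty\|\le\sum_{n>N}\|e_n\|=\mathcal O(N^{1-\varrho/2})$. The other rates follow from (3.16) and (3.22). □

**Corollary 4.3.** *Let Assumption 1.1 hold, let $f$ and $g$ be semialgebraic, and run Algorithm 3.1 with $a>3$. Then, for some $\delta>0$,*
$$\mathrm{Res}_N=\mathcal O(N^{-2-\delta}),\qquad \|x_N-\bar x\|^2+\Gamma(y_N)=\mathcal O(N^{-2-2\delta}).$$

*Proof.* We use the standard argument for Łojasiewicz's inequality. Let $\mathcal B$ be a closed ball containing $\{y_n\}$, and for $t>0$ let
$$\varphi(t)=\min\big\{1,\ \inf\{\Gamma(y):y\in\mathcal B,\ \operatorname{dist}(y,\mathcal Y^*)\ge t\}\big\}.$$
This function is nondecreasing. It is positive by compactness and lower semicontinuity, and it is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of $t>0$ is bounded below by a power of $t$ near zero [5, Section 2.6]. Thus (1.3) holds on $\mathcal B$ for some $\nu>2$. Apply Theorem 4.2(a) with $\varrho=2+2\delta$ and $\delta$ small. □

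## 5 Examples

### 5.1 The LAD and LASSO problems

Both strongly convex test problems in [9] are PLQ, so Theorem 4.1(ii) applies to them for arbitrary data. Consider the stepsizes of [9], for which $a=4$.

For the least absolute deviation (LAD) problem with elastic net regularization, $f$ is finite everywhere. By (3.23), $\mathcal P(x_N)-\inf\mathcal P=\mathcal O(N^{-5})$.

The LASSO problem is solved in [9] after exchanging the primal and dual variables, so its objective residual is our $\Gamma$. It is therefore $\mathcal O(N^{-8})$ at the last iterate, even when the LASSO solution is not unique.

### 5.2 Optimality of the exponents

Fix any admissible parameters. The first example shows that no exponent in Theorem 4.1(ii) can be increased uniformly over the class in its second case.

**Proposition 5.1.** *For $c\in[0,1]$, let $K=L$ and $g(x)=\frac\gamma2x^2-Lx$ on $\mathbb R$. Let $f(w)=w$ for $w\ge Lc$ and $f(w)=+\infty$ otherwise. Start from $x_0=y_0=1$. These problems are PLQ, have a unique dual solution, and satisfy (1.3) globally with $\nu=2$ and $M=2\gamma/L^2$. There is $\delta>0$ such that, for all large $N$:*

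(i) *if $c=0$, then $|x_N-\bar x|\ge\delta N^{-a}$;*

(ii) *for some $c=c_N$, both $|Kx_N-w_N|$ and $|\Phi(x_N,w_N)-\Phi^*|$ are at least $\delta N^{-a-1}$, while $|y_{N-1}-y_\infty|\ge\delta N^{-a}$ and $\Gamma(y_{N-1})\ge\delta N^{-2a}$.*

*Proof.* A direct computation gives $\bar x=c$, $y_\infty=1-\gamma c/L$, and $\Gamma(y)=L^2(y-y_\infty)^2/(2\gamma)$ for $y\le1$, with $\Gamma(y)=+\infty$ for $y>1$. In particular, $R$ and $|y_\infty|$ are bounded independently of $c$.

Whenever $y_{n-1}=1$, iteration (3.2) gives
$$x_n=\frac{z_n}{1+\gamma\tau_n},\qquad z_{n+1}=\Big(1-\frac{\beta\gamma\tau_n}{1+\gamma\tau_n}\Big)z_n,\qquad w_n=L\max\{x_n,c\}.$$
Let $x_n^\circ>0$ be the sequence produced by the first two formulas from $z_1=1$. By (3.3),
$$x_n^\circ/x_{n-1}^\circ=1-a/n+\mathcal O(n^{-3/2}).$$
Hence $n^ax_n^\circ$ has a positive limit. For $c=0$ we have $y_n=1$ and $x_n=x_n^\circ$ for all $n$, which proves (i).

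For large $N$, take $c=x_{N-1}^\circ$, which is then the smallest of $x_1^\circ,\dots,x_{N-1}^\circ$. We get $y_n=1$ for $n\le N-1$, $x_N=x_N^\circ$ and $w_N=Lc$. Consequently,
$$Kx_N-w_N=L(x_N^\circ-x_{N-1}^\circ)\sim-aLc/N,$$
$$\Phi(x_N,w_N)-\Phi^*=-(Kx_N-w_N)+\mathcal O(N^{-2a}).$$
Also $y_{N-1}-y_\infty=\gamma c/L$ and $\Gamma(y_{N-1})=\gamma c^2/2$. Since $c$ has order $N^{-a}$ and $a>1$, this proves (ii). □

The second example concerns Theorem 4.2.

**Proposition 5.2.** *Let $\nu>2$ and $\varrho=2\nu/(\nu-2)$. On $\mathbb R$, take $K=0$, $g(x)=\frac\gamma2x^2$, $f^*(y)=|y|^\nu/\nu$ and $y_0=1$. Then (1.3) holds, and for some $\delta>0$ and all $N\ge1$,*
$$\mathrm{Res}_N\ge\delta N^{-1-\varrho/2},\qquad \Gamma(y_N)\ge\delta N^{-\varrho},\qquad |y_N-y_\infty|\ge\delta N^{1-\varrho/2}.$$
*Thus these three exponents in Theorem 4.2 are optimal when $a>1+2\nu/(\nu-2)$.*

*Proof.* Here $\Gamma=f^*$, $y_\infty=0$, and $y_n+\sigma_ny_n^{\nu-1}=y_{n-1}$ with $y_n>0$. Convexity of $y\mapsto y^{2-\nu}$ gives
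$$y_n^{2-\nu}-y_{n-1}^{2-\nu}\le(\nu-2)y_n^{1-\nu}(y_{n-1}-y_n)=(\nu-2)\sigma_n.$$
Hence $y_N\ge(1+(\nu-2)\Lambda_N)^{-1/(\nu-2)}\ge\delta N^{-2/(\nu-2)}$. The bounds follow from $|v_N|=y_N^{\nu-1}$ and $\Gamma(y_N)=y_N^\nu/\nu$. □

## 6 Conclusions

The ergodic constraint violation of the accelerated GRPDA stays at order $N^{-2}$ whenever the initial dual point is not optimal. Its last iterate, however, benefits from the geometry of the dual problem. Under Assumption 1.1 and with the stepsizes of Chang and Yang, the last-iterate residual is always $o(N^{-2})$. It is $\mathcal O(N^{-5})$ on PLQ problems and on problems with dual quadratic growth and a unique dual solution.

Two questions remain open. We do not know whether the exponent $a+\frac12$ in Theorem 4.1(i) can be raised to $a+1$ for general dual solution sets. We have also not shown that Theorem 4.2 is optimal when $a\le1+2\nu/(\nu-2)$.
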